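# Robust Knapsack with Budgeted Uncertainty in $\tilde O(nc^{4/3})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust knapsack problem, a selection from $n$ items has to respect a capacity $c$ even if any $\Gamma$ of the selected weights rise to their upper bounds. Monaci, Pferschy and Serafini solved the problem in $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space. We show that, for integer data and up to logarithmic factors, $\Gamma$ can be replaced in both bounds by $\min\{\Gamma,\ c^{1/3},\ 1+(c^2/n)^{1/4}\}$. The algorithm is deterministic and needs no bound on the profits. Over all budgets, the running time drops from $O(nc^{3/2})$ to $\tilde O(nc^{4/3})$; for small $\Gamma$ the old bound is unchanged. We also prove that time $O((nc)^{1-\varepsilon})$ is impossible under the Strong Exponential Time Hypothesis.

**keywords:** robust optimization, knapsack problem, dynamic programming, proximity.

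## 1. Introduction

An instance of the *Knapsack Problem* (KP) consists of a capacity $c$ and items $N=\{1,\dots,n\}$ with profits $p_j$ and weights $w_j$, all positive integers. Writing $p(J)$ and $w(J)$ for sums over $J\subseteq N$, the task is to maximize $p(J)$ subject to $w(J)\le c$.

The *Robust Knapsack Problem* (RKP) adds the budgeted uncertainty of Bertsimas and Sim [5, 6]. Each item has an integer deviation $\overline w_j\ge0$ and an upper weight $\hat w_j=w_j+\overline w_j$, and an integer budget $1\le\Gamma\le n$ is given. A set $J$ is feasible if

$$w(J)+\sum_{j\in\hat J}\overline w_j\le c\qquad\text{for all }\hat J\subseteq J\text{ with }|\hat J|\le\Gamma. \tag{1}$$

We use the set of *thresholds*

$$\Theta=\{\theta\in\{0,\overline w_1,\dots,\overline w_n\}:\ \Gamma\theta\le c\},\qquad m=|\Theta|\le1+\min\{n,c/\Gamma\}.$$

Arithmetic operations have unit cost and each number occupies one memory cell. Logarithms are binary, and $\tilde O$ hides powers of $\log(n+c)$.

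Monaci, Pferschy and Serafini [18, Theorem 4] compute an optimal solution of (RKP) in $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space. Our main result, Theorem 9, achieves

$$\tilde O(gnc)\ \text{ time and }\ \tilde O(n+gc)\ \text{ space, where }\ g=\min\big\{\Gamma,\ \lceil(mc/n)^{1/3}\rceil\big\}. \tag{2}$$

In particular, $g=O(c^{1/3})$ for every budget. We obtain no improvement when $\Gamma\le(mc/n)^{1/3}$.

The factor $\Gamma$ in [18] comes from counting the items that take their upper weight. In Section 2 we count only heavy items, of which few fit into the knapsack. In return, the light items have to be solved for every threshold and every capacity. Section 3 does this: for weights at most $W$, the optimal values of (KP) for all capacities up to $c$ are found in $\tilde O(n+W^2+c\sqrt W)$ time. Section 4 balances the two parts, Section 5 compares the outcome with other exact methods, and Section 6 proves the lower bound.

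Earlier pseudopolynomial algorithms for (RKP) follow two lines. One is dynamic programming with a counter, sketched by Klopfenstein and Nace [16] and developed in [18]. The other solves one nominal problem per threshold [5]; see Lee and Kwon [17] for a smaller list of thresholds. With the standard dynamic program for (KP), the better of the two takes $O(\min\{\Gamma,m\}\,nc)$ time, which is of order $nc^{3/2}$ in the worst case.

Several of our tools come from the nominal problem. Treating large and small items separately goes back to Ibarra and Kim [13], and inserting items of equal weight together to [15, 4]. Proximity to the greedy solution [12, 20] was sharpened through additive combinatorics by Chen, Lian, Mao and Zhang [10], Bringmann [7] and Jin [14]. Our Lemmas 6 and 7 follow the argument of [10], but retain the dependence on the actual sum of the weights involved. These three papers solve (KP) for one capacity, while [11] uses proximity for all capacities in an approximation scheme. The new elements here are the decomposition of (RKP) and the block hierarchy through which different capacities share exact computations.

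## 2. A dynamic programming algorithm for the heavy items

For $\theta\in\Theta$, let KP$(\theta)$ be the nominal problem with profits $p_j$, capacity $c-\Gamma\theta$ and weights

$$w_j^\theta=w_j+\max\{\overline w_j-\theta,0\}.$$

The first lemma is the threshold argument of Bertsimas and Sim [5].

**Lemma 1** *A set $J$ is feasible for (RKP) if and only if it is feasible for KP$(\theta)$ for some $\theta\in\Theta$.*

**Proof.** For $\theta\ge0$ and $\hat J\subseteq J$ with $|\hat J|\le\Gamma$ we have

$$\sum_{j\in\hat J}\overline w_j\le\Gamma\theta+\sum_{j\in J}\max\{\overline w_j-\theta,0\}.$$

This proves sufficiency. If $|J|\ge\Gamma$, equality holds when $\hat J$ consists of $\Gamma$ items of largest deviation and $\theta$ is the smallest deviation among them. If $|J|<\Gamma$, it holds for $\hat J=J$ and $\theta=0$. For a feasible $J$ this choice gives $w^\theta(J)+\Gamma\theta\le c$, and in particular $\theta\in\Theta$. $\square$

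Fix an integer $k$ with $1\le k\le\Gamma$. Item $j$ is *heavy* if $\hat w_j>2c/k$, and *light* otherwise. Every $\theta\in\Theta$ satisfies $\theta\le c/\Gamma\le c/k$, and $\hat w_j-\theta\le w_j^\theta\le\hat w_j$. Hence, for all thresholds simultaneously,

$$w_j^\theta>c/k\ \text{ for heavy }j,\qquad w_j^\theta\le2c/k\ \text{ for light }j. \tag{3}$$

Let $f_\theta(d)$ be the largest profit of a set $J$ of light items with $w^\theta(J)\le d$.

For the heavy items, consider a set $I$ of consecutive elements of $\Theta$. A heavy item $j$ is called

- *raised* in $I$ if $\overline w_j>\max I$;
- *nominal* in $I$ if $\overline w_j\le\min I$;
- *pending* in $I$ otherwise.

For all $\theta\in I$, a raised item has $w_j^\theta=\hat w_j-\theta$ and a nominal item has $w_j^\theta=w_j$. Raised and nominal items keep their status when $I$ shrinks. No item is pending if $|I|=1$.

For $0\le d\le c$ and $0\le s<k$, let $z_I(d,s)$ be the largest profit of a set that consists of exactly $s$ raised items and any number of nominal items, and has total weight exactly $d$. Here raised items count with $\hat w_j$ and nominal items with $w_j$. The value is $-\infty$ if no such set exists.

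**Lemma 2** *For every $\theta\in\Theta$, the optimal value of KP$(\theta)$ is*

$$\max\big\{z_{\{\theta\}}(d,s)+f_\theta\big(c-d-(\Gamma-s)\theta\big)\big\}, \tag{4}$$

*where the maximum is over $0\le s<k$ and $0\le d\le c-(\Gamma-s)\theta$.*

**Proof.** A set counted in $z_{\{\theta\}}(d,s)$ has weight $d-s\theta$ in KP$(\theta)$, and leaves capacity $c-d-(\Gamma-s)\theta$. So every finite term of (4) is the profit of a feasible set.

Conversely, take an optimal solution of KP$(\theta)$. By (3) it has fewer than $k$ heavy items. Let $s$ of them be raised, and let $d-s\theta$ be the weight of all of them in KP$(\theta)$. Then $d-s\theta\le c-\Gamma\theta$. Thus $(d,s)$ occurs in (4), and its term is at least the optimal value. $\square$

An item is inserted into an array $z$ by one of the following updates, with $d$ running downwards and entries outside the array read as $-\infty$:

$$\begin{aligned}
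z(d,s)&:=\max\{z(d,s),\ z(d-\hat w_j,s-1)+p_j\}&&\text{if $j$ is raised},\\
z(d,s)&:=\max\{z(d,s),\ z(d-w_j,s)+p_j\}&&\text{if $j$ is nominal}.
\end{aligned} \tag{5}$$

The thresholds share these insertions through the standard halving scheme in Figure 1.

```
Main
1. z(0,0) := 0, all other entries := -infinity;
2. insert into z every heavy item that is not pending in Θ;
3. Split(Θ, z);
4. let θ* be a threshold with the largest recorded value;
5. return an optimal solution set of KP(θ*).

Split(I, z)
1. if I = {θ} then
2.     compute f_θ(0), ..., f_θ(c) and record the value (4);
3. else for each half I' of I do
4.     z' := copy of z;
5.     insert into z' every item pending in I but not in I';
6.     Split(I', z').
```

Figure 1: The algorithm for (RKP).

**Theorem 3** *The algorithm of Figure 1 returns an optimal solution of (RKP). Apart from the computation of the arrays $f_\theta$, it needs $\tilde O(knc)$ time and $\tilde O(n+kc)$ space.*

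**Proof.** By induction, each call of Split receives $z=z_I$. Correctness follows from Lemmas 1 and 2.

The recursion has $O(\log 2m)$ levels. On each level the intervals $(\min I,\max I]$ are disjoint, so an item is pending in at most one call and is inserted at most twice. Once the items are sorted by deviation, the pending ones form a contiguous range. An insertion, a copy and an evaluation of (4) each cost $O(kc)$. There are $O(n\log 2m)$ insertions and $O(m)=O(n)$ copies and evaluations. Only $O(1)$ arrays per level are stored at any time.

The solution set of KP$(\theta^*)$ is found in $O(nc)$ time and $O(n+c)$ space by the method of Pferschy [19]. $\square$

## 3. The light items

In this section we consider an arbitrary instance of (KP) with $n$ items and weights $w_j\in\{1,\dots,W\}$. We compute its optimal values $f(0),\dots,f(c)$ for all capacities up to $c$.

### 3.1 Two known tools

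The first tool inserts many items of the same weight at once.

**Lemma 4** ([4]; see also [15, 20]) *Let $Z$ be an array indexed by $t$ consecutive integers, with entries in $\mathbb Z\cup\{-\infty\}$. Let $v\ne0$ be an integer, and let $\varphi(0),\dots,\varphi(r)$ be a concave sequence whose terms are available in constant time. Then*

$$Z'(e)=\max_{0\le i\le r}\{Z(e-iv)+\varphi(i)\}$$

*can be computed for all $t$ indices in $O(t)$ time, where $Z=-\infty$ outside its range.*

The algorithm applies the matrix search of [2] to each residue class modulo $|v|$. We call this operation a *batch update*. To allow the addition of items of weight $w$, take $v=w$ and let $\varphi(i)$ be the sum of their $i$ largest profits. To allow their removal, take $v=-w$ and let $-\varphi(i)$ be the sum of their $i$ smallest profits.

The second tool combines Theorems 4.1 and 4.2 of Bringmann and Wellnitz, for sets without repeated elements.

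**Theorem 5** ([9]) *There are absolute constants $C_1,C_2>0$ with the following property. Let $A\subseteq\{1,\dots,W\}$ have $a$ elements and sum $\sigma$, with $a^2\ge C_1W\log 2W$. Then there is a positive integer $q\le4\sigma/a^2$ such that $A'=\{x/q:\ x\in A,\ q\mid x\}$ has at least $3a/4$ elements and has sum $\sigma'\ge3\sigma/(4q)$. Moreover, every integer in $[\lambda,\sigma'-\lambda]$ is a subset sum of $A'$, where $\lambda=C_2\max(A')\,\sigma'/|A'|^2$.*

Fix an integer $C\ge\max\{\sqrt{C_1},\,2C_2+4\}$ and put

$$a_0=\big\lceil C\sqrt{W\log 2W}\big\rceil .$$

The next statement is a form of [10, Lemma 3.1] that keeps track of $\sigma$.

**Lemma 6** *Let $A\subseteq\{1,\dots,W\}$ have $a\ge a_0$ elements and sum $\sigma$. Let $Y$ be a multiset of integers from $\{1,\dots,W\}$ with sum at least $CW\sigma/a^2$. Then $A$ and $Y$ have a common positive subset sum.*

**Proof.** Put $u=W\sigma/a^2$ and $y=2C_2u$, and apply Theorem 5. Since $q\sigma'\le\sigma$, we have $q\lambda\le\frac{16}9C_2u\le y$. Hence every multiple of $q$ in $[y,\frac34\sigma-y]$ is a subset sum of $A$. From $u\le\sigma/C^2$ and $C^2\ge16(C_2+1)$ we get $2y+4u\le\sigma/4$. So this interval contains $[y,y+4u]$.

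Any $q$ integers contain a nonempty group whose sum is divisible by $q$. Remove such groups from $Y$ until fewer than $q$ elements remain. Each group has sum at most $qW\le4u$, and so does the remainder. The groups therefore have total sum at least $(C-4)u\ge y$. Add them up one at a time. The first partial sum that reaches $y$ is a multiple of $q$ in $[y,y+4u]$. $\square$

### 3.2 Proximity

Number the items by non-increasing $p_j/w_j$ and let $P_i=w_1+\dots+w_i$, with $P_0=0$. If $d\ge P_n$, then $f(d)$ is the total profit. For $d<P_n$, the *break item* of $d$ is the index $b$ with $P_{b-1}\le d<P_b$.

Let $X_d$ be the optimal set for capacity $d$ with lexicographically largest incidence vector. It has the following property.

> $(*)$ There are no nonempty sets $U$ and $V$ of equal weight with $U\cap X_d=\emptyset$, $V\subseteq X_d$ and $\max U<\min V$.

Indeed, replacing $V$ by $U$ would preserve the weight, would not decrease the profit, and would give a lexicographically larger vector.

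For a set $B$ of items, let $\sigma(B)$ be the sum of the *distinct* weights occurring in $B$.

**Lemma 7** *Let $d<P_n$ have break item $b$. Let $B$ be a set of consecutive items with at least $2a$ distinct weights, where $a\ge a_0$ is an integer, and put $\omega=CW\sigma(B)/a^2+W$.*

*(i) If $B$ lies after $b$, the items after $B$ that belong to $X_d$ have total weight at most $\omega$.*

*(ii) If $B$ lies before $b$, the items before $B$ that do not belong to $X_d$ have total weight at most $\omega$.*

**Proof.** Let $G=\{1,\dots,b-1\}$, $X^+=X_d\setminus G$ and $X^-=G\setminus X_d$. Some item is missing from $X_d$, and it cannot be added because profits are positive. So both $w(X_d)$ and $w(G)$ lie in $(d-W,d]$, which gives

$$|w(X^+)-w(X^-)|<W. \tag{6}$$

Pick one item of each weight in $B$. Among these there is a set $A$ of $a$ items that is either contained in $X_d$ or disjoint from it. As $w(A)\le\sigma(B)$, Lemma 6 shows that every item set of weight at least $\omega-W$ has a nonempty subset of the same weight as a subset of $A$.

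(i) If $A\cap X_d=\emptyset$, then by $(*)$ the items of $X_d$ after $B$ weigh less than $\omega-W$. If $A\subseteq X_d$, then $(*)$ gives $w(X^-)<\omega-W$, because $X^-$ precedes $A$. By (6), $w(X^+)<\omega$, and $X^+$ contains all items in question.

(ii) If $A\subseteq X_d$, then by $(*)$ the items before $B$ outside $X_d$ weigh less than $\omega-W$. If $A\cap X_d=\emptyset$, then $(*)$ gives $w(X^+)<\omega-W$, because $A$ precedes $X^+$. By (6), $w(X^-)<\omega$, and $X^-$ contains all items in question. $\square$

### 3.3 All capacities at once

Items far from the break item can thus be handled on a short array, and the same array serves many capacities. We organize this by a hierarchy of blocks. If there are fewer than $2a_0$ distinct weights, one batch update per weight computes $f$ in $O(a_0c)$ time after sorting, so assume there are at least $2a_0$.

**Blocks.** Let $a_\ell=2^\ell a_0$, and choose $h$ so that the number of distinct weights lies in $[2a_h,4a_h)$. Then $a_h\le W$ and $h\le\log W$. For $\ell=h,\dots,0$ we partition the items into *blocks* of consecutive items, each with at least $2a_\ell$ and fewer than $4a_\ell$ distinct weights.

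Level $h$ is a single block. To split a block of level $\ell+1$ into its children, scan it from the left and close a child whenever it has $2a_\ell$ distinct weights. At least one child is closed. An incomplete last piece is appended to the preceding child, which then still has fewer than $4a_\ell$ distinct weights.

For a block $B$ of level $\ell$, let $B^-$ and $B^+$ be its neighbours on that level, taken to be empty if they do not exist. The *core* of $B$ is $K_B=B^-\cup B\cup B^+$. Let $L_B$ and $R_B$ be the sets of items before and after the core. If $Q$ is the parent of $B$, then $K_B\subseteq K_Q$, so $L_B\supseteq L_Q$ and $R_B\supseteq R_Q$. Define

$$\omega_B=\min\Big\{c,\ \Big\lceil CW\,\frac{\sigma(B^-)+\sigma(B^+)}{a_\ell^2}\Big\rceil+W\Big\}.$$

We say that $B$ *serves* a capacity $d\le c$ if it contains the break item of $d$. In that case

$$w(L_B\setminus X_d)\le\omega_B\qquad\text{and}\qquad w(R_B\cap X_d)\le\omega_B. \tag{7}$$

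To see this, apply Lemma 7 to $B^-$ and $B^+$, and note that both sets in (7) weigh at most $d$. If a neighbour is missing, the corresponding set is empty.

A block with first item $i$ is *active* if $P_{i-1}\le c$. Every block that serves a capacity is active, and so is the parent of an active block. We visit the active blocks in depth-first order.

**Arrays.** For each active block $B$ we compute an array $Z_B(e)$, $-\omega_B\le e\le\omega_B$. It records changes of weight and profit obtained by removing items from $L_B$ and adding items of $R_B$.

1. At the root, $Z_B(0)=0$ and all other entries are $-\infty$.
2. For a block $B$ with parent $Q$, copy $Z_Q$ onto the index range of $Z_B$, filling missing entries with $-\infty$. For each distinct weight in $L_B\setminus L_Q$, perform a batch update that allows the removal of the items of this weight in $L_B\setminus L_Q$. In the same way, allow the addition of the items of $R_B\setminus R_Q$.
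3. For a block $B$ of level $0$, also form the array $F_B(x)=p(L_B)+Z_B(x-w(L_B))$ on the integers of
$$[0,c]\ \cap\ \big[w(L_B)-\omega_B,\ w(L_B)+w(K_B)+\omega_B\big].$$
Missing entries are again $-\infty$. Allow the addition of the items of $K_B$, with one batch update per distinct weight. For every $d$ served by $B$, output $\max_{x\le d}F_B(x)$.

**Theorem 8** *For $n$ items with weights in $\{1,\dots,W\}$, the values $f(0),\dots,f(c)$ can be computed deterministically in $\tilde O(n+W^2+c\sqrt W)$ time and $\tilde O(n+W+c)$ space.*

**Proof.** *Correctness.* Along a path from the root, each item takes part in at most one update. Hence every finite entry $Z_B(e)$ equals $p(V)-p(U)$ for some $U\subseteq L_B$ and $V\subseteq R_B$ with $w(V)-w(U)=e$. Every finite entry $F_B(x)$ is then the profit of a set of weight $x$, so the output for $d$ is at most $f(d)$.

For the converse, let $B$ serve $d$, and put $U=L_B\setminus X_d$ and $V=R_B\cap X_d$. We claim that

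$$Z_B\big(w(V)-w(U)\big)\ge p(V)-p(U). \tag{8}$$

This holds at the root. Otherwise the parent $Q$ also serves $d$, and by induction (8) holds for $Q$ with the sets $U\cap L_Q$ and $V\cap R_Q$. Start from that entry. In each batch update, remove or add as many items of the batch as belong to $U$ or $V$. The update credits at least the change of profit caused by those items. Every index visited, including the first, has the form $w(V')-w(U')$ with $U'\subseteq U$ and $V'\subseteq V$. By (7) it lies in $[-\omega_B,\omega_B]$. This proves (8).

On level $0$, (8) shows that initially $F_B(w(X_d\setminus K_B))\ge p(X_d\setminus K_B)$. Adding the items of $X_d\cap K_B$ increases the index by at most $w(K_B)$ and never beyond $d$, so we stay in the range of $F_B$. At the end $F_B(w(X_d))\ge p(X_d)=f(d)$.

*Length of the arrays.* Fix a level $\ell$. Its active blocks form an initial segment, and all of them except the last have total weight at most $c$. A block has at least $2a_\ell$ distinct weights and so weighs at least $2a_\ell^2$. Hence there are at most $1+c/(2a_\ell^2)$ active blocks.

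Summed over all active blocks except the last two, $\sigma(B^-)+\sigma(B^+)$ is at most $2c$. For each of the last two it is at most $8a_\ell W$. Using $a_\ell\le W$ we obtain

$$\sum_{B\text{ active on level }\ell}\omega_B=O\Big(\frac{Wc}{a_\ell^2}+\frac{W^2}{a_\ell}\Big). \tag{9}$$

*Time for the updates.* The items used in step 2 lie in $K_Q$, which has fewer than $24a_\ell$ distinct weights. So $Z_B$ costs $O(a_\ell\,\omega_B)$. By (9), level $\ell$ costs $O(Wc/a_\ell+W^2)$, and all levels together cost $O(Wc/a_0+W^2\log 2W)$.

The array $F_B$ has length at most $1+\min\{c,\ w(K_B)+2\omega_B\}$. The weights $w(K_B)$ of all active blocks of level $0$ except the last two add up to at most $3c$. With (9), the arrays $F_B$ have total length $O(c+W^2/a_0)$. Each undergoes fewer than $12a_0$ updates and one pass for the prefix maxima. Step 3 therefore costs $O(a_0c+W^2)$.

*Access to the items.* For each weight, store the items of this weight in index order, together with prefix sums of their profits. This is also the order of non-increasing profit. The sets $L_B\setminus L_Q$, $R_B\setminus R_Q$ and $K_B$ are intervals, so each batch is a contiguous part of one list. It is located by binary search, after which $\varphi$ can be evaluated in constant time.

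With a marking array of length $W$, the blocks of one level and their lists of distinct weights are built in $O(n)$ time, and the distinct weights of a core are listed in $O(a_\ell)$ time. Level $\ell$ has at most $n/(2a_\ell)$ blocks, and hence $O(n)$ batches. All this work takes $\tilde O(n+W)$ time and space.

Since $a_0=\Theta(\sqrt{W\log 2W})$, the time bound follows. The depth-first search keeps $O(h+1)$ arrays of length $O(c)$, which gives the space bound. $\square$

## 4. Time and space complexity

It remains to choose the parameter $k$ of Section 2.

**Theorem 9** *Let $g=\min\{\Gamma,\lceil(mc/n)^{1/3}\rceil\}$. An optimal solution set of (RKP) can be computed deterministically in $\tilde O(gnc)$ time and $\tilde O(n+gc)$ space.*

**Proof.** Let $k=\lceil(mc/n)^{1/3}\rceil$. If $\Gamma\le k$, we use the $O(\Gamma nc)$ time and $O(n+\Gamma c)$ space algorithm of [18, Theorem 4].

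Otherwise $g=k$, and we run the algorithm of Figure 1. By (3), each array $f_\theta$ can be computed by Theorem 8 with $W=\lceil2c/k\rceil$. These computations reuse the same space, so Theorem 3 gives the space bound. The time is

$$\tilde O\Big(knc+mn+\frac{mc^2}{k^2}+\frac{mc^{3/2}}{k^{1/2}}\Big).$$

We bound the last three terms. First, $m\le c+1$ gives $mn\le2nc$. Second, $mc\le k^3n$ gives $mc^2/k^2\le knc$. Third, using also $m\le2n$,

$$\frac{mc^{3/2}}{k^{1/2}}=c\,\sqrt{\frac{m\cdot mc}{k}}\le c\,\sqrt{\frac{2n\cdot k^3n}{k}}=\sqrt2\,knc .$$

The total is $\tilde O(knc)$. $\square$

**Corollary 10** *We have $g=O(\min\{\Gamma,\ c^{1/3},\ 1+(c^2/n)^{1/4}\})$. Hence, for every budget $\Gamma$, (RKP) can be solved in time*

$$\tilde O\big(\min\{nc^{4/3},\ nc+n^{3/4}c^{3/2}\}\big)$$

*and space $\tilde O(n+c^{4/3})$.*

**Proof.** The bound $O(c^{1/3})$ follows from $m\le2n$. If $\Gamma>c$, then $m=1$ and $n>c$, so $g=1$. Otherwise $m\le2c/\Gamma$, and $\min\{x,y\}\le x^{1/4}y^{3/4}$ yields

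$$g\le1+\min\Big\{\Gamma,\Big(\frac{2c^2}{\Gamma n}\Big)^{1/3}\Big\}\le1+\Big(\frac{2c^2}{n}\Big)^{1/4}.\qquad\square$$

## 5. Comparison with other exact approaches

By Lemma 1, any algorithm for (KP) solves (RKP) in $m$ runs. A fair comparison therefore has to include the recent progress on (KP).

In terms of $n$ and $c$, Seddighin and Seddighin [21] improve the $O(nc)$ bound by a sublogarithmic factor. Alman and Vassilevska Williams [3] obtain $\tilde O(n+c^{2-\mu})$ for polynomially bounded profits and a small constant $\mu>0$. For $n\le c^{1-\mu}$, the best bound for (RKP) that follows from these results and [18] is still $\min\{\Gamma,m\}\,nc$, up to logarithmic factors. In this range, Theorem 9 is faster by a power of $c$ whenever $\min\{\Gamma,m\}\ge c^{1/3+\varepsilon}$ for a fixed $\varepsilon>0$. Table 1 shows two examples.

| parameters | [18] | $m$ nominal problems | Theorem 9 |
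|---|---|---|---|
| $n,\Gamma,m$ of order $c^{1/2}$ | $c^2$ | $c^2$ | $c^{11/6}$ |
| $n$ of order $c$; $\Gamma,m$ of order $c^{1/2}$ | $c^{5/2}$ | $c^{5/2-\mu}$ | $c^{13/6}$ |

Table 1: Running times, without logarithmic factors.

Other algorithms for (KP) are fast when all weights are small [7, 14, 22] or all profits are small [8]. They can be preferable on such instances, but give no better bound if some weights are of order $c$ and the profits are large. Solving the nominal problems one by one also remains preferable when $m$ is very small, and it can be done in $O(n+c)$ space.

The decomposition of Section 2 would not suffice on its own. With the known $\tilde O(n+Wc)$ bound for all capacities [4, 15] in place of Theorem 8, the best choice of $k$ for $m\approx n$ would be about $\sqrt c$, and the running time would again be $nc^{3/2}$.

## 6. A conditional lower bound

The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas with $v$ variables cannot be decided in $O(2^{(1-\varepsilon)v})$ time.

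Abboud, Bringmann, Hermelin and Shabtay [1] proved the following consequence for all fixed $\gamma,\varepsilon>0$. Given $\nu$ Subset Sum instances, each with $O_{\gamma,\varepsilon}(\log\nu)$ numbers and target $O(\nu^\gamma)$, one cannot decide in $O(\nu^{1+\gamma-\varepsilon})$ time whether at least one of them is solvable. We use the deviations to select one of these instances.

**Theorem 11** *Assume SETH, and fix $0\le\beta<1$, $\gamma\ge1+\beta$ and $\varepsilon>0$. No algorithm solves in $O(n^{1+\gamma-\varepsilon})$ time all instances of (RKP) with $\Gamma=\lceil n^\beta\rceil$, $c\le n^\gamma$ and profits polynomially bounded in $n$.*

**Proof.** Take Subset Sum instances $i=1,\dots,\nu$ as above, for the parameters $\gamma$ and $\varepsilon/2$. Let them have targets $t_i\le T=O(\nu^\gamma)$ and at most $r=O(\log\nu)$ numbers each. Delete numbers larger than $T$ and append $r$ zeros to each instance. Instance $i$ is then solvable if and only if exactly $r$ of its entries sum to $t_i$.

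We first construct an instance with budget $1$. Put

$$M=rT+1,\qquad S=rM+T+\nu+1,\qquad c_0=2S-1,\qquad \Lambda=\nu(c_0+r)+1 .$$

The capacity is $c_0$. The items are listed below, each with an auxiliary *size*.

| item | weight | deviation | size | profit |
|---|---|---|---|---|
| entry $x$ of instance $i$ | $M+x$ | $i$ | $M+x$ | $\Lambda\cdot\text{size}+i$ |
| selector $i$ | $S+T-t_i+\nu-i$ | $i$ | $S+T-t_i+\nu$ | $\Lambda\cdot\text{size}+r(\nu-i)$ |

We claim that profit at least $\Lambda c_0+r\nu$ is attainable if and only if some instance is solvable. If instance $i$ is solvable, selector $i$ and the $r$ entries of a solution satisfy (1) with equality and have this profit.

Conversely, let $J$ be feasible with at least this profit. It contains at most one selector, because $2S>c_0$. Its total size is therefore at most $w(J)+\max_{j\in J}\overline w_j\le c_0$. Also, $p(J)$ exceeds $\Lambda$ times the total size by less than $\Lambda$. Hence the total size is exactly $c_0$. Since all deviations are positive, $J$ must contain a selector $i$, and $i$ must be the largest deviation in $J$.

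The entries in $J$ then have total size $rM+t_i$. As $M>rT$, there are exactly $r$ of them and they sum to $t_i$. The profit bound forces their instance indices to sum to at least $ri$. None of these indices exceeds $i$, so all are equal to $i$. This proves the claim.

Now let $n=\lceil D\nu\log\nu\rceil$ for a large constant $D$, and let $\Gamma=\lceil n^\beta\rceil$. Add $\Gamma-1$ items of weight $1$ and deviation $\nu$, each with a profit larger than the total profit of the items in the table. Set $c=c_0+(\Gamma-1)(\nu+1)$. Every optimal solution contains all the new items. Their deviations are maximal, so the remaining problem is the instance with budget $1$ and capacity $c_0$.

For large $\nu$ there are at most $(2r+1)\nu+n^\beta\le n$ items, and we fill up to $n$ with items of weight $c+1$. Moreover, $c\le O(\nu^\gamma\log\nu)+n^\beta(\nu+1)\le n^\gamma$, and all profits are polynomial in $n$. An algorithm as in the statement would decide the Subset Sum instances in $O(\nu^{1+\gamma-\varepsilon/2})$ time, where we may assume $\varepsilon<1$. This contradicts [1]. $\square$

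In particular, SETH excludes time $O((nc)^{1-\varepsilon})$. Taking $\beta=0$ and $\gamma=1$, it also excludes time $O((n+c)^{2-\varepsilon})$ for $\Gamma=1$ and polynomially bounded profits. Under SETH, the subquadratic bound of [3] for (KP) thus cannot be extended even to a single deviating weight.

## 7. Conclusions

The factor $\Gamma$ in the time and space bounds of [18] can be capped at $c^{1/3}$, up to logarithmic factors, and lowered further when there are few thresholds or many items. Our analysis is asymptotic. The constants inherited from Theorem 5 are large, and we make no claim about practical performance. Under SETH, the best exponent $\alpha$ for which (RKP) can be solved in $\tilde O(nc^\alpha)$ time lies between $1$ and $4/3$. Whether $\tilde O(nc)$ is attainable for all budgets remains open.
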